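# Gap-Free Learning of Probabilistic Causes for Reachability in Markov Decision Processes with Optimality Guarantees

Claude

*Autonomous unpublished manuscript*

## Abstract

Probability-raising (PR) causality asks whether visiting a state of a Markov decision process (MDP) makes an undesired outcome more likely. Oura et al. (2026) bound the number of samples needed to answer this question in terms of a mixing time and a gap between two reachability probabilities. The gap must be nonzero, and it can be exponentially small for almost all transition probabilities. We remove both parameters.

For every MDP, we give a bound in terms of the distance to the nearest MDP with the opposite answer. It covers ties and, at high confidence, matches an instance-wise lower bound. For a class containing all Markov chains and all acyclic MDPs, we prove that on every transition graph, polynomially many samples suffice for all but an $\eta$-fraction of transition probabilities. For chains with $D$ parameters and bounded branching, the rate is $\tilde\Theta(D^2/\eta^2)$ per state. On the same class, an anytime algorithm that is sound for all transition probabilities runs in polynomial time on the typical ones. In contrast, every method that separates confidence intervals for the two probabilities can need exponentially many samples.

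## 1 Introduction

A probabilistic model checker reports how likely a failure is. PR causality adds an explanation: it singles out the states whose visitation makes the failure more likely under every policy [Baier et al., 2024] (see Section 5.1).

Oura et al. [2026] studied how to recognize these states when the transition graph is known but the transition probabilities must be sampled. Their method computes confidence intervals for two reachability probabilities, one after visiting a candidate state and one when bypassing it, and waits until the intervals are disjoint. Their Theorem 1 states that this happens with probability $1-\delta$ after

$$O\!\left(\frac{d^2T^2}{\Delta^2}\ln\frac{|\mathrm{Tr}|}{\delta}\right) \tag{1}$$

samples per state-action pair. Here $d$ is the maximal number of successors, $T$ is a mixing time, $\mathrm{Tr}$ is the set of probabilistic transitions, and $\Delta\ne0$ is the difference of the two probabilities.

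Sharper estimates of values are available [Zurek and Chen, 2024, Kueffner et al., 2026] (see Section 5.2), but they cannot remove the dependence on $\Delta$. The two probabilities depend on the same transitions. When paths through and around the candidate merge, $\Delta$ becomes exponentially small, or exactly zero. The estimation errors then cancel as well, and separate intervals cannot detect this.

We address this by certifying the comparison itself.

- First, for every MDP, we bound the sample complexity by the distance to the opposite answer and prove a corresponding lower bound (Theorem 1). This improves (1) and drops the hypothesis $\Delta\neq0$.
- Second, as our main result, we show that this distance is typically at least inverse polynomial, with no condition on the gap or the mixing time (Theorem 2). This holds for *tame* candidates, which include all states of Markov chains and of acyclic MDPs.
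- Third, we give an efficient anytime algorithm for tame candidates (Theorem 3). It calls an ordinary model checker on Cauchy perturbations of the empirical MDP.
- Finally, we prove an exponential separation from all interval-separation methods (Proposition 2).

Theorem 1 applies a classical testing principle. The main new arguments are those behind Theorems 2 and 3. We do not know whether these two theorems extend to candidates that are not tame.

## 2 Preliminaries

### 2.1 Markov Decision Processes and Probability-Raising Causality

Let $\mathcal M=(S,A,s_I,P)$ be a finite MDP. Let $E$ be its set of terminal states, with $s_I\notin E$. Policies may use history and randomization, and $\Diamond X$ is the event of reaching $X$. The successor sets $\mathrm{Post}_{s,a}$ are known and $P$ is unknown. A pair $(s,a)$ is *probabilistic* if it has at least two successors. We write

- $n$ for the number of transitions and $m\geq 1$ for the number of probabilistic pairs;
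- $d$ for the largest $|\mathrm{Post}_{s,a}|$ and $p$ for the smallest positive transition probability;
- $D=\sum_{s,a}(|\mathrm{Post}_{s,a}|-1)$, summed over enabled pairs, for the number of free parameters.

Dropping one successor of each pair identifies the transition functions with the given supports, called *kernels*, with an open convex set $\Theta\subseteq(0,1)^D$. The closed $\ell_\infty$-ball in $\mathbb R^D$ is denoted by $B(P,r)$. A polynomial is *multi-affine* if it has degree at most one in each variable.

**Definition 1** [Oura et al., 2026]**.** A state $c\notin E$ is *causal* if some policy $\tau$ has $\Pr^\tau(\Diamond c)\in(0,1)$, and every such policy satisfies $\Pr^\tau(\Diamond E\mid\Diamond c)>\Pr^\tau(\Diamond E)$. Otherwise it is *non-causal*. We call this answer the *label* of the kernel.

We fix $c$ and assume that a policy with $\Pr^\tau(\Diamond c)\in(0,1)$ exists. This can be checked on the graph. Put

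$$k_\tau=\Pr\nolimits^\tau(\Diamond c),\qquad b_\tau=\Pr\nolimits^\tau(\Diamond E\wedge\neg\Diamond c),\qquad \alpha_\sigma=\Pr\nolimits^\sigma_c(\Diamond E),\qquad \alpha=\min_\sigma\alpha_\sigma .$$

The restart model $\mathcal M^{[c]}$ redirects every action of $c$ to $s_I$. Let $\beta$ be its maximal probability of reaching $E$, and let $\Delta=\alpha-\beta$. By Proposition 1 of Oura et al. [2026], $c$ is causal if $\Delta>0$ and non-causal if $\Delta<0$. If $\Delta=0$, it is causal exactly when it cannot be reached by optimal actions of $\mathcal M^{[c]}$.

We also use the gap of Baier et al. [2024],

$$G(P)=\alpha-\max_\tau(b_\tau+\alpha k_\tau)=\min_{\sigma,\tau}G_{\sigma\tau}(P),\qquad G_{\sigma\tau}=\alpha_\sigma(1-k_\tau)-b_\tau ,$$

where $\sigma$ and $\tau$ range over memoryless deterministic policies. For a given rational kernel, $G$ and the label are computable in polynomial time by linear programming.

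**Example 1.** At $s_I$, one action leads to a state $u$, and another leads randomly to $c$ or to a state $v$. The state $c$ leads to $u$. The states $u$ and $v$ enter $E$ with probabilities $x$ and $y$, and a sink otherwise. Then $c$ is causal exactly when $y<x$. On this whole open set $\alpha=\beta=x$, so (1) does not apply.

### 2.2 Problem Setting

A procedure draws independent successors of probabilistic pairs, and either returns a label or stays undecided. It is *$\delta$-sound* if, for every kernel in $\Theta$, it returns a wrong label with probability at most $\delta$. Throughout, $0<\delta<1/8$.

**Problem 1.** Design a $\delta$-sound procedure that returns the correct label with probability at least $1-\delta$, using as few samples $N$ per pair as possible.

This is the task to which (1) refers. To label all states, one divides the error probabilities by $|S|$.

## 3 Cause Learning Methodology

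We first identify the quantity that governs Problem 1. We then bound it for typical kernels, and finally make the certification efficient. All proofs are in Appendix A.

### 3.1 Sample Complexity via the Distance to the Opposite Label

For kernels $P$ and $Q$, let $h^2_{s,a}(P,Q)=\sum_{s'}\big(\sqrt{P(s,a,s')}-\sqrt{Q(s,a,s')}\big)^2$.

**Definition 2.** The *decision radii* of $P$ are given by

$$\rho_{\max}^2=\inf_Q\max_{s,a}h^2_{s,a}(P,Q),\qquad \rho_{\rm sum}^2=\inf_Q\sum_{s,a}h^2_{s,a}(P,Q),$$

where $Q$ ranges over the kernels with the opposite label, and $\inf\emptyset=\infty$.

Let $\hat P$ be the empirical transition function, and put $a_1=d+\ln(2m/\delta)$ and $a_2=D+\ln(2/\delta)$. The *joint test* forms the set

$$\mathcal C=\Big\{Q\in\Theta:\ \max_{s,a}h^2_{s,a}(\hat P,Q)\le\frac{2a_1}N,\quad \sum_{s,a}h^2_{s,a}(\hat P,Q)\le\frac{2a_2}N\Big\}.$$

It returns a label if $\mathcal C$ is nonempty and all its members have that label. This is a semialgebraic condition, and we do not claim that it can be checked efficiently.

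To compare with (1), consider exact two-sided value iteration for $\alpha$ and $\beta$, after the standard removal of end components and from the standard $\{0,1\}$-valued initial bounds [Haddad and Monmege, 2018]. For $\Delta\neq0$, let $T\ge1$ be the first iteration at which the two intervals are at least $|\Delta|/2$ apart.

**Theorem 1 (Sample Complexity).** For any MDP and any candidate $c$, the following hold.

1. The joint test is $\delta$-sound. It returns the correct label with probability at least $1-\delta$ if
$$N>8\min\left\{\frac{d+\ln(2m/\delta)}{\rho_{\max}^2},\ \frac{D+\ln(2/\delta)}{\rho_{\rm sum}^2}\right\}. \tag{2}$$
2. Let $0<\rho_{\rm sum}<1$. Any $\delta$-sound procedure that returns the correct label at $P$ with probability at least $1-\delta$, from at most $N$ samples per pair, has
$$N\ge\frac{\ln(1/(4\delta))}{2\rho_{\rm sum}^2}. \tag{3}$$
If $\rho_{\rm sum}=0$, no $\delta$-sound procedure, even a sequential one, returns the correct label at $P$ with probability greater than $\delta$.
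3. Both radii are positive for Lebesgue-almost every $P\in\Theta$. If $\Delta\ne0$, then $\rho_{\max}^2\ge\Delta^2/(16T)$.

**Remark 1 (Comparison of Sample Complexities).** By property 3, the bound (2) is at most $128\,T\,(d+\ln(2m/\delta))/\Delta^2$, which improves the dependence of (1) on both $T$ and $d$. For $0<\rho_{\rm sum}<1$, it matches (3) within a factor $O(D)$, and within a universal constant when $\delta\le e^{-D}/4$. It is finite whenever the label can be certified at all. In Example 1, $\rho_{\max}\ge|x-y|/2$, although $\Delta=0$.

**Remark 2 (On the Mixing Time).** The proof of (1) uses that the exact lower and upper iterates are within $|\Delta|/8$ of their limits after $T$ steps. Our $T$ is at most any such number. The printed statement refers only to the mixing times of optimal policies, and that notion is not sufficient.

To see this, let $s_I$ move to $c$, $E$ and a sink with probabilities $\frac12,\frac14,\frac14$. One action of $c$ enters $E$ with probability $\frac34$ and the sink otherwise. Another stays at $c$ with probability $1-\zeta$, and enters $E$ and the sink with probabilities $\zeta-\zeta^2$ and $\zeta^2$. For small $\zeta$, we have $\Delta=\frac14$ and the optimal policies mix in constant time. Exchanging the last two probabilities flips the label. Hence $\rho_{\rm sum}^2\le2\zeta$, and (3) is unbounded as $\zeta\to0$.

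### 3.2 Gap-Free Bounds for Typical Transition Probabilities

The set of causal kernels is described by exponentially many inequalities, so it is not evident that the radii are ever much larger than $|\Delta|$. We show that they typically are, under a condition on the graph.

A state is *live* if it is not in $E$ and can reach $E$. A live state is *shared* if it is reachable from $c$, and also from $s_I$ by a path that avoids $c$.

**Definition 3.** The candidate $c$ is *tame* if one of the following holds:

- **(T1)** every live state reachable from $c$, including $c$, has a single enabled action;
- **(T2)** $c$ lies on no cycle, and every shared state on a cycle has a single enabled action.

Every state of a Markov chain is tame. This covers any MDP under a fixed memoryless controller, with arbitrary cycles. Every state of an MDP that is acyclic apart from its sinks is tame as well. The part of the MDP that cannot be reached from $c$ is unrestricted.

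**Lemma 1.** If $c$ is tame, then $G_{\sigma\tau}=f_{\sigma\tau}/W_{\sigma\tau}$, where $f_{\sigma\tau}$ and $W_{\sigma\tau}$ are multi-affine polynomials with integer coefficients, and $0<W_{\sigma\tau}\le1$ on $\Theta$.

We formalize "typical" in the manner of smoothed analysis [Spielman and Teng, 2004, Beier and Vöcking, 2006].

**Definition 4.** A random kernel is *$\phi$-smooth* if it has a density $\mu$ on $\Theta$ such that $\int\sup_{x_i}\mu(x)\,dx_{-i}\le\phi$ for every coordinate $i$.

Necessarily $\phi\ge1$. The uniform distribution on $\Theta$ is $(d-1)$-smooth. An arbitrary kernel becomes $\phi$-smooth when each coordinate receives independent uniform noise of width $1/\phi$, provided the result stays in $\Theta$. The supports never change, so ties, slow mixing and exponentially small gaps can all survive this perturbation.

**Definition 5.** A kernel $P$ is *$r$-regular* if $B(P,r)\subseteq\Theta$ and $G(Q)\ge\min\{0,\frac43G(P)\}$ for all $Q\in B(P,r)$.

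Intuitively, a nonnegative gap must stay nonnegative nearby, and a negative gap must not grow much in relative terms. The size of the gap plays no role.

**Theorem 2 (Gap-Free Sample Complexity).** Fix any transition graph, let $P$ be $\phi$-smooth, and let $\eta\in(0,1)$.

1. For a Markov chain, $\rho_{\max}\ge\eta/(4\phi D)$ with probability at least $1-\eta$ over $P$. In that event, (2) holds as soon as
$$N>128\,\frac{\phi^2D^2}{\eta^2}\Big(d+\ln\frac{2m}\delta\Big). \tag{4}$$
2. For any MDP and any tame $c$, put
$$L=D\ln\frac{4^{n+1}\phi D}{\eta},\qquad r=\frac{\eta}{18\phi D(L+1)} .$$
With probability at least $1-\eta$, the kernel $P$ is $r$-regular and $\rho_{\max}\ge r/(4D)$. In that event, the bound (2) is polynomial in $n$, $\phi$, $1/\eta$ and $\ln(1/\delta)$.

Neither bound involves $\Delta$, $T$ or $p$. Proposition 2 below shows that (4) is optimal for bounded $d$, up to the term $\ln m$.

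### 3.3 Probably Approximately Correct Cause Learning in Polynomial Time

The joint test examines a whole confidence set. Checking a few random points of that set is not enough, because the true kernel may lie in a region of tiny volume with the opposite label. The next result shows that heavy-tailed points do give a guarantee on the entire set.

**Proposition 1 (Cauchy Probes).** Let $g\not\equiv0$ be a real multi-affine polynomial in $D$ variables, and let $X$ have independent standard Cauchy coordinates. If $\Pr(g(X)<0)\le1/(2000D)$, then there is $v>0$ such that

$$|g(z)/v-1|\le1/6\qquad\text{for all } \|z\|_2\le1 .$$

One evaluation of $G$ probes all the polynomials $f_{\sigma\tau}$ at once. This leads to Algorithm 1, where $\Lambda$ is a discretized Cauchy distribution.

> **Algorithm 1: Cause Certification by Random Probes**
>
> **Input:** the supports, a tame candidate $c$, and $\delta$.
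>
> 1. Set $M=4000D^2$. Form a list $\Lambda$ whose $i$-th entry, $1\le i\le M$, is a multiple of $1/M$ within $1/M$ of $\tan\big(\pi(\frac{i-1/2}{M}-\frac12)\big)$.
> 2. For $j=1,2,\dots$, run Lines 3–6.
> 3. Extend the data to $N=2^j$ samples per pair, and set $\delta_j=\delta/(4j^2)$. If $\hat P\notin\Theta$, go to the next round.
> 4. Let $R$ be the least integer power of two with $R^2\ge D\ln(2D/\delta_j)/(2N)$.
> 5. Draw $\lceil4000D\ln(1/\delta_j)\rceil$ probes $Y=\hat P+RX$, with all coordinates of $X$ independent and uniform on $\Lambda$. A probe *passes* if $Y\in\Theta$ and $G(Y)\ge\min\{0,2G(\hat P)\}$.
> 6. If all probes pass, return the label of $\hat P$.

**Theorem 3 (Anytime Correctness and Efficiency).** Let $c$ be tame and let $P\in\Theta$ be arbitrary. With probability at least $1-\delta$, Algorithm 1 does not return a wrong label and, if $P$ is $r$-regular, it stops with

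$$N=O\!\left(\frac{D^5}{r^2}\ln\frac{D}{r\delta}\right).$$

Its running time is polynomial in $n$, $N$ and $\ln(1/\delta)$. In particular:

1. If $P$ is $\phi$-smooth, it returns the correct label in time polynomial in $n$, $\phi$, $1/\eta$ and $\ln(1/\delta)$, with probability at least $1-\eta-\delta$.
2. If $c$ is causal, or if $\mathcal M$ is a Markov chain, the stopping bound is
$$N=\tilde O\!\left(D^7\Big(\frac{d^2}{p^2}+\frac{dD}{p\,\rho_{\rm sum}^2}\Big)\right).$$

Soundness needs no distributional assumption, and the algorithm is not given $r$, $\phi$ or $p$. Property 2 is within a factor $\mathrm{poly}(D,1/p)$ of the lower bound (3), up to logarithms. We have not optimized the constants or the exponents.

## 4 Examples

We compare the guarantees analytically on a Markov chain whose paths merge gradually.

### 4.1 Setting for a Two-Lane Corridor

The corridor has states $u_i$ and $v_i$ for $1\le i\le\ell+1$. The initial state moves randomly to $c=u_1$ or to $v_1$. For $i\le\ell$, the states $u_i$ and $v_i$ move to $u_{i+1}$ with probabilities $x_i$ and $y_i$, respectively, and to $v_{i+1}$ otherwise. We set $E=\{u_{\ell+1}\}$ and make $v_{\ell+1}$ a sink.

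The $D=2\ell+1$ parameters are independent and uniform on the interval of length $1/\phi$ centered at $1/2$, where $\phi\ge4$. Layer $i$ multiplies the difference between the values of the two lanes by $x_i-y_i$. Hence

$$\Delta=\prod_{i=1}^{\ell}(x_i-y_i),\qquad |\Delta|\le4^{-\ell}.$$

### 4.2 Results

An *interval method* outputs intervals $I$ and $J$ such that, for every kernel, $\alpha\in I$ and $\beta\in J$ hold together with probability at least $1-\delta$. It may compute them in any way.

**Proposition 2.** In the corridor, the following hold.

1. For almost every realization of $P$, an interval method whose intervals are disjoint with probability at least $1-\delta$ needs $N\ge16^{\ell-1}\ln(1/(8\delta))$.
2. Let $\eta\le1/4$. With probability greater than $\eta$ over $P$, every solution to Problem 1 needs $N\ge\phi^2\ell^2\ln(1/(4\delta))/(256\eta^2)$.

For fixed $\phi$, $\eta$ and $\delta$, the results compare as follows.

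| Procedure | Samples per pair |
|---|---|
| Any interval method, including that behind (1) | $\Omega(16^\ell)$ |
| Algorithm 1 (polynomial time) | $\mathrm{poly}(\ell)$ |
| Joint test | $O(\ell^2\ln\ell)$ |
| Any sound procedure | $\Omega(\ell^2)$ |

Thus no improvement in the estimation of individual reachability probabilities can yield Theorem 2 through interval separation.

## 5 Related Works

### 5.1 Causality and Conditional Queries in Markovian Models

Baier et al. [2024] developed PR causality for known MDPs, and Oura and Ito [2025] considered uncertain parametric MDPs. The restart construction for conditional probabilities is due to Baier et al. [2014]. Češka et al. [2026] give a faster method for known models. The closest work to ours is Oura et al. [2026], whose setting and definition we adopt.

### 5.2 Learning-Based Verification

Ashok et al. [2019] introduced two-sided value iteration from samples. They also spread the error probability over rounds, as Algorithm 1 does. Kueffner et al. [2026] obtain tighter anytime-valid intervals from confidence sequences.

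Zurek and Chen [2024] prove bounds that are linear in a transient time for general average-reward MDPs. The reduction from $T^2$ to $T$ in Remark 1 is in line with such results. Cheikhi and Russo [2023] showed that, in Markov chains, differences of values can be estimated much better than the values themselves when trajectories cross. Their analysis concerns asymptotic mean-squared error, whereas we need a finite-sample certificate for a sign.

The principle that the distance to the alternative governs testing goes back to Chernoff [1959]; see also Garivier and Kaufmann [2016].

### 5.3 Condition Numbers and Smoothed Analysis

The inverse decision radius is a condition number. Bounding such numbers by the volume of a neighborhood of the ill-posed inputs is standard [Bürgisser and Cucker, 2013]. Here that set can have exponentially many algebraic pieces, and we use convexity along the coordinate axes in place of a degree bound. The last step in the proof of Proposition 1 is a Cauchy version of the classical bound on a polynomial by its Mahler measure [Mahler, 1962].

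## 6 Conclusion

We replaced the gap and the mixing time in the sample complexity of PR-cause learning by the distance to the opposite label, for all MDPs and including ties. For tame candidates, this distance is typically at least inverse polynomial, and the label can then be certified in polynomial time.

It remains open whether these last two statements hold for all candidates. Future work also includes reducing the exponents of Algorithm 1 and evaluating it experimentally.

# Supplementary Material

## A Proofs of Theorems and Propositions

We begin with the dependence of the label on the functions $G_{\sigma\tau}$. The first lemma holds for every MDP.

**Lemma 2.** If $G(P)<0$, then $c$ is non-causal under $P$. If $G(P)\geq0$, $G(Q)\ge0$, and the same functions $G_{\sigma\tau}$ vanish at $P$ and at $Q$, then $P$ and $Q$ have the same label.

*Proof.* Let $\mathcal K$ be the set of points $(k_\tau,b_\tau)$ over all policies. It is convex, because policies can be mixed. After $c$ and $E$ are made absorbing, every linear function of $(k_\tau,b_\tau)$ is a long-run average reward. It is therefore maximized by a memoryless deterministic policy [Puterman, 1994, Chapter 9]. So $\mathcal K$ is the convex hull of the points of these policies.

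A policy can switch to minimizing reachability once it visits $c$. Hence $c$ is causal exactly when the affine function $w(k,b)=\alpha(1-k)-b$ is positive at all points of $\mathcal K$ with $0<k<1$. Note that $w(k_\tau,b_\tau)=\min_\sigma G_{\sigma\tau}$.

If $G<0$, take a point with $w<0$ and move it slightly toward a point with $0<k<1$. The resulting point violates the condition.

If $G\ge0$, the zero set of $w$ in $\mathcal K$ is the convex hull of the points with $\min_\sigma G_{\sigma\tau}=0$. Whether this hull meets $\{0<k<1\}$ depends only on whether each of these $k_\tau$ is $0$, is $1$, or lies in between. That is determined by the supports. ∎

*Proof of Lemma 1.* Fix a memoryless deterministic policy, and a set $U$ of nonterminal states from each of which the induced chain can leave $U$. Let $W_U=\det(I-P_U)$, where $P_U$ is the transition matrix restricted to $U$. Cramer's rule gives two facts.

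First, $W_{U\setminus\{s\}}/W_U\ge1$, since this ratio is the expected number of visits to $s$, starting at $s$, before leaving $U$. By induction, $0<W_U\le1$.

Second, consider the probability of first leaving $U$ at a given state, from a given start. Both $W_U$ and its product with this probability are integer polynomials in the rows of $U$, and are affine in each row.

Let $V^\tau(s)=\Pr_s^\tau(\Diamond E)$. Under (T1), $\alpha_\sigma=V^\tau(c)$, so $G_{\sigma\tau}=V^\tau(c)-V^\tau(s_I)$. Apply the two facts to the set of nonterminal states that can reach $E$ under $\tau$.

Under (T2), let $Z$ be the set of shared states. No path leads from $Z$ to $c$. So each successor of a state of $Z$ is in $Z\cup E$ or cannot reach $E$. No policy has a closed recurrent class inside $Z$: its states would lie on cycles, have no other actions, and be unable to reach $E$. Thus the two facts apply to $Z$.

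The determinant $W_Z$ factors over the strongly connected components of the graph. States on no cycle contribute $1$, and the other states have a single action. So $W_Z$ is the same for $\sigma$ and $\tau$.

Let $\nu(y)$ be the probability under $\tau$, from $s_I$, that the first state visited in $Z\cup E\cup\{c\}$ is $y$. Let $\nu'(y)$ be the probability under $\sigma$, from $c$, that the first state visited in $Z\cup E$ is $y$. Let $U$ and $U'$ be the sets of states that occur before $y$ on such paths. They are disjoint from $Z$. They are also disjoint from each other, because a common state would be shared. Now

$$G_{\sigma\tau}=(1-\nu(c))\sum_{y\in Z\cup E}\nu'(y)V^\sigma(y)-\sum_{y\in Z\cup E}\nu(y)V^\tau(y).$$

The factors in each product depend on disjoint sets of rows. Hence $W_{\sigma\tau}=W_UW_{U'}W_Z$ has the required properties. ∎

For the lower bounds we use the standard two-point argument.

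**Lemma 3.** Let $x=\sum_{s,a}h_{s,a}^2(P,Q)\le1$. Suppose an event depends only on $N$ samples per pair and on independent randomness. If its probability is at least $1-\gamma$ under $P$ and at most $\gamma$ under $Q$, then $Nx\ge\frac12\ln(1/(4\gamma))$.

*Proof.* The Hellinger affinity of the two laws is $\prod_{s,a}(1-h_{s,a}^2/2)^N\ge e^{-Nx}$. By Cauchy–Schwarz on the event and on its complement, it is at most $2\sqrt\gamma$. ∎

*Proof of Theorem 1.* **Property 1.** Agrawal [2020] proves that the empirical distribution $\hat\mu$ of $N$ samples from a distribution $\mu$ on $k$ points satisfies

$$\mathbb E\,e^{t\,\mathrm{KL}(\hat\mu\|\mu)}\le(1-t/N)^{-(k-1)}\qquad(0\le t<N).$$

Since $h^2\le\mathrm{KL}$, we get $\mathbb E\exp(Nh^2_{s,a}(\hat P,P)/2)\le2^{|\mathrm{Post}_{s,a}|-1}$. Apply Markov's inequality to each pair and, using independence, to the sum. This gives $P\in\mathcal C$ with probability at least $1-\delta$, which proves soundness.

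If $P\in\mathcal C$, the triangle inequality shows that every $Q\in\mathcal C$ has $\max h^2_{s,a}(P,Q)\le8a_1/N$ and $\sum h^2_{s,a}(P,Q)\le8a_2/N$. Under (2), no such $Q$ has the opposite label.

**Property 2.** Apply Lemma 3 to the event of returning the label of $P$, with $Q$ approaching the infimum in Definition 2. This gives (3).

If $\rho_{\rm sum}=0$, then $P$ is a limit of kernels with the opposite label. The probability of returning the label of $P$ within $t$ samples is continuous in the kernel, so it is at most $\delta$ at $P$. Let $t\to\infty$.

**Property 3.** In every MDP, each $G_{\sigma\tau}$ is a continuous rational function on $\Theta$. Those that are not identically zero vanish only on a null set. Off the union of these sets, all signs are locally constant. By Lemma 2, so is the label.

Now let $\Delta\ne0$, and suppose $h:=\max h_{s,a}(P,Q)<|\Delta|/(4\sqrt T)$. The removal of end components and the initial bounds depend only on the supports. Merging successors does not increase Hellinger distances.

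Under any policy, the laws of the first $T$ steps for $P$ and $Q$ have affinity at least $(1-h^2/2)^T\ge1-Th^2/2$. Their total variation distance is therefore at most $\sqrt T\,h<|\Delta|/4$. Each $T$-th iterate is an optimal probability of an event in these steps, so it changes by less than $|\Delta|/4$. The intervals for $Q$ thus remain disjoint and in the same order, and $Q$ has the label of $P$. ∎

To prove Theorems 2 and 3, we use an elementary Harnack inequality.

**Lemma 4.** Let $g$ be multi-affine and nonnegative on $B(P,r)$, and let $0\le t<1$. Then $(1-t)^Dg(P)\le g(Q)\le(1+t)^Dg(P)$ for all $Q\in B(P,tr)$.

*Proof.* If $b+ax\ge0$ on $[-r,r]$, then $|a|r\le b$. Change one coordinate at a time. ∎

**Lemma 5.** Let $c$ be tame, let $P$ be $r$-regular, and let $Q\in B(P,r/(4D))$. Then $Q$ has the label of $P$, and $G\ge\min\{0,2G(Q)\}$ on $B(P,r)$.

*Proof.* If $G(P)\ge0$, every $f_{\sigma\tau}$ is nonnegative on $B(P,r)$. By Lemma 4, it vanishes at $Q$ exactly when it vanishes at $P$. Lemma 2 gives the first claim, and the second is immediate.

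If $G(P)=-w<0$, let $f/W$ attain the minimum at $P$, and put $g=f+\frac43wW$. Both $g$ and $W$ are nonnegative on $B(P,r)$, and $g(P)/W(P)=w/3$. Lemma 4 with $t=1/(4D)$ gives

$$\frac{g(Q)}{W(Q)}\le\Big(\frac{1+t}{1-t}\Big)^D\frac w3\le\frac{2w}3 .$$

Hence $G(Q)\le-2w/3$. So both kernels are non-causal, and $2G(Q)\le-\frac43w\le G$ on $B(P,r)$. ∎

Call a set *axis-convex* if it meets every line parallel to a coordinate axis in an interval. Definition 4 has the following consequence.

**(S)** If a set meets every line parallel to some fixed axis in length at most $a$, then a $\phi$-smooth kernel lies in it with probability at most $\phi a$.

All sets below are semialgebraic, hence measurable.

**Lemma 6.** If $H\subseteq\Theta$ is axis-convex and $P$ is $\phi$-smooth, then $\Pr(P\in H,\ B(P,r)\not\subseteq H)\le2\phi Dr$.

*Proof.* Let $H_i=\{x:\ x+[-r,r]^i\times\{0\}^{D-i}\subseteq H\}$. Each $H_i$ is an intersection of translates of $H$, so it is axis-convex. On a line parallel to axis $i$, passing from $H_{i-1}$ to $H_i$ removes length at most $r$ from each end of an interval. By (S), $\Pr(P\in H_{i-1}\setminus H_i)\le2\phi r$. Sum over $i$. ∎

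*Proof of Theorem 2.* The distance $h_{s,a}$ bounds the total variation distance of two rows, and hence the difference in each of their coordinates. So a label that is constant on $B(P,r)$ implies $\rho_{\max}\ge r$.

**Property 1.** A Markov chain has a single function $G=f/W$, and $c$ is causal exactly when $f>0$. The sets $\Theta\cap\{f>0\}$ and $\Theta\cap\{f\le0\}$ are axis-convex. Apply Lemma 6 to both, with radius $\eta/(4\phi D)$.

**Property 2.** For each real $\lambda$, Lemma 1 shows that the set

$$\{G\ge\lambda\}=\Theta\cap\bigcap_{\sigma,\tau}\{f_{\sigma\tau}-\lambda W_{\sigma\tau}\ge0\}$$

is axis-convex. We bound the probability that $P$ is not $r$-regular in three ranges of $G(P)$.

*(a) $G(P)\ge0$.* Lemma 6 for $\{G\ge0\}$ bounds this contribution by $2\phi Dr$.

*(b) $-e^{-L}<G(P)<0$.* Put $\zeta=\eta/(4^{n+1}\phi D)$, so that $\zeta^D=e^{-L}$. Let $f_0$ be a nonzero multi-affine integer polynomial. Repeatedly differentiate with respect to a variable that occurs. This gives $f_0,\dots,f_k$, where $k\le D$ and $f_k$ is a nonzero integer.

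In the relevant variable, $f_{l-1}$ is affine with slope $f_l$. By (S), $\Pr(|f_{l-1}(P)|<\zeta|f_l(P)|)\le2\phi\zeta$. Hence $|f_0(P)|\ge\zeta^D$ except with probability $2\phi D\zeta$.

There are at most $4^n$ pairs $(\sigma,\tau)$, and $|G_{\sigma\tau}|\ge|f_{\sigma\tau}|$. So this range has probability at most $4^n\cdot2\phi D\zeta=\eta/2$.

*(c) $G(P)=-w$ with $e^{-L}\le w\le1$.* Let $H_s=\{G\ge-e^s\}$. If $P$ is not $r$-regular, then $P\in H_s$ and $B(P,r)\not\subseteq H_s$ for every $s\in[\ln w,\ln w+\ln\frac43]$. This interval lies in $[-L,1]$. Integrating Lemma 6 over $s\in[-L,1]$ bounds the contribution by

$$\frac{2\phi Dr(L+1)}{\ln(4/3)}\le7\phi Dr(L+1).$$

The three contributions sum to at most $\eta/2+9\phi Dr(L+1)=\eta$. Lemma 5 then gives the bound on $\rho_{\max}$. ∎

*Proof of Proposition 1.* Let $\xi$ be standard Cauchy, let $(a,b)\ne(0,0)$, and put $\omega=\Pr(b+a\xi<0)$. Then

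$$\mathbb E\ln|b+a\xi|=\tfrac12\ln(a^2+b^2),\qquad \operatorname{Var}\ln|b+a\xi|=\pi^2\omega(1-\omega). \tag{5}$$

This is clear for $a=0$. Otherwise, the law of $b+a\xi$ is the harmonic measure of the upper half-plane seen from $b+i|a|$. The logarithm has boundary values $\ln|x|+i\pi\mathbf 1_{x<0}$. The Poisson formula for $\log$ gives the mean and $\arg(b+i|a|)=\pi\omega$. The real part of the formula for $\log^2$ gives the variance.

By (5) and induction on the number of variables, $\ln|q(X)|$ is square integrable for every nonzero multi-affine $q$.

*Step 1: $g(X)$ is concentrated.* Define $v$ by $\ln v=\mathbb E\ln|g(X)|$, and let $Y=\ln|g(X)/v|$. The Efron–Stein inequality [1981] states that $\operatorname{Var}Y\le\sum_i\mathbb E\operatorname{Var}(Y\mid X_{-i})$. With (5), it gives

$$\mathbb EY^2\le\pi^2D\Pr(g(X)<0)\le s^2,\qquad s:=\pi/\sqrt{2000}<0.071 .$$

If $g(X)>0$, then $|g(X)/v-1|\le|Y|e^{|Y|}$, and we use $\ln|Y|\le\ln s+|Y|/s-1$. If $g(X)<0$, then $|g(X)/v-1|\le2e^{|Y|}$. In both cases,

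$$\ln|g(X)/v-1|\le\ln s-1+|Y|/s+|Y|+\mathbf 1_{g(X)<0}\ln(2e/s).$$

Since $\mathbb E|Y|\le s$, we obtain

$$\mathbb E\ln|g(X)/v-1|\le\ln s+s+\frac{\ln(2e/s)}{2000}\le\ln s+0.08. \tag{6}$$

*Step 2: from the average to every point.* By Cauchy–Schwarz and (5), every real $x$ satisfies

$$\ln|b+ax|\le\mathbb E\ln|b+a\xi|+\tfrac12\ln(1+x^2).$$

Let $q=g/v-1$ and $\|z\|_2\le1$. We may assume $q(z)\ne0$. Replacing the coordinates of $z$ one at a time by those of $X$ gives

$$\ln|q(z)|\le\mathbb E\ln|q(X)|+\tfrac12\sum_i\ln(1+z_i^2)\le\mathbb E\ln|q(X)|+\tfrac12 .$$

By (6), $|q(z)|\le s\,e^{0.58}<1/6$. ∎

*Proof of Theorem 3.* The entries of $\Lambda$ lie in $[-M,M]$. The distribution function of the uniform law on $\Lambda$ is within $1/(2M)+1/(\pi M)<1/M$ of the Cauchy distribution function.

For a multi-affine $g$, the set $\{g<0\}$ meets each axis-parallel line in a half-line, the whole line, or the empty set. Hence replacing the coordinates of a probe one at a time by Cauchy variables changes $\Pr(g(Y)<0)$ by at most $D/M=1/(4000D)$ in total.

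We exclude two events in round $j$.

- The first is $\|\hat P-P\|_2>R$, with $R$ as in Line 4. By Hoeffding's inequality for each coordinate, it has probability at most $\delta_j$.
- The second is that all probes pass although, given the data, a single probe fails with probability more than $1/(4000D)$. By the number of probes, it also has probability at most $\delta_j$.

Since $\sum_j2\delta_j\le\delta$, we may assume that neither event ever occurs.

*Correctness.* Suppose the algorithm returns. Let $g$ be any multi-affine polynomial that is nonnegative at every point at which a probe would pass. For Cauchy $X$, we then have $\Pr(g(\hat P+RX)<0)\le1/(2000D)$. By Proposition 1, either $g\equiv0$, or $g(\hat P)>0$ and

$$5/7\le g(P)/g(\hat P)\le7/5. \tag{7}$$

This holds for all such $g$ simultaneously, with no union bound.

If $G(\hat P)\ge0$, apply it to every $f_{\sigma\tau}$. Each is identically zero or positive at both $P$ and $\hat P$. By Lemma 2, the two labels agree.

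If $G(\hat P)=-w<0$, let $f/W$ attain the minimum at $\hat P$. Apply (7) to $W$ and to $g=f+2wW$. Since $g(\hat P)/W(\hat P)=w$,

$$G(P)\le\frac{g(P)}{W(P)}-2w\le\Big(\frac{49}{25}-2\Big)w<0 .$$

By Lemma 2, both kernels are non-causal.

*Stopping.* Let $P$ be $r$-regular, and consider a round with $R\le r/(2M)$. Then $\hat P\in B(P,r/(4D))$, and all probes lie in $B(P,r)\subseteq\Theta$. By Lemma 5, they all pass. The condition on $R$ holds once $N\ge8M^2Dr^{-2}\ln(8Dj^2/\delta)$, which gives the stated bound. Each round solves polynomially many linear programs with rational data of polynomial length.

**Property 1** now follows from Theorem 2.

**Property 2.** We may assume $\rho_{\rm sum}>0$. Put $r_0=\frac12\min\{p/d,\ \rho_{\rm sum}\sqrt{p/(dD)}\}$. Then $B(P,r_0)\subseteq\Theta$, and each $Q$ in this box satisfies

$$\sum_{s,a}h_{s,a}^2(P,Q)\le\frac1p\sum_{s,a,s'}\big(P(s,a,s')-Q(s,a,s')\big)^2\le\frac{dDr_0^2}{p}<\rho_{\rm sum}^2 .$$

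So the label is constant on the box.

If it is causal, then $G\ge0$ on the box by Lemma 2, and $P$ is $r_0$-regular. If it is non-causal and $\mathcal M$ is a Markov chain, then $G=f/W\le0$ on the box. Lemma 4 for $-f$ and $W$, with $t=1/(8D)$, gives $-G\le-\frac43G(P)$ on $B(P,r_0/(8D))$.

In both cases $P$ is $r_0/(8D)$-regular, and the stopping bound gives the claim. ∎

*Proof of Proposition 2.* For Bernoulli parameters $x,y\in[\frac18,\frac78]$, we have $h^2\le4(x-y)^2$. Almost surely $\Delta\ne0$.

**Property 1.** Obtain $Q$ from $P$ by adding $\Delta$ to both $x_\ell$ and $y_\ell$. These parameters stay in $[\frac18,\frac78]$, and $\sum h_{s,a}^2(P,Q)\le8\Delta^2\le8\cdot16^{-\ell}<1$. Every value in layers $1,\dots,\ell$ changes by $\Delta$, so $\beta(Q)=\alpha(P)$.

The event $\alpha(P)\notin J$ has probability at least $1-2\delta$ under $P$, by coverage and disjointness. It has probability at most $\delta$ under $Q$, by coverage. Apply Lemma 3 with $\gamma=2\delta$.

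**Property 2.** Put $t=4\eta/(\phi\ell)\le1/\phi$. Each event $|x_i-y_i|\le t$ has probability at least $\phi t$, and these events are independent. So at least one occurs with probability at least $1-e^{-4\eta}\ge2\eta$.

Exchanging $x_i$ and $y_i$ for such an index reverses the sign of $\Delta$. Hence $\rho_{\rm sum}^2\le8t^2<1$, and (3) gives the claim. ∎
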